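# Randomized Multiple Dummies Are Asymptotically Optimal Against Fake Participants in One-Round Private Data Collection under $\ell_1$ and JS Loss

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the multiple-dummies scheme S2M, each participant reports a random set of $s=\lfloor F/(1+e^\epsilon)\rfloor$ out of $F$ categories. S2M is known to be asymptotically optimal when all participants are honest. We study the case where a fraction $\gamma$ of them are fake, for which the optimal error was known only up to constant or logarithmic factors. We consider one-round collection with a common randomizer and known $\gamma$. As $s\to\infty$, with sufficiently many reports, we prove that any ambiguity left by S2M is also left by every other $\epsilon$-private randomizer, up to relabeling and an $\ell_1$ error of lower order. The minimax $\ell_1$ error is $(1+o(1))\sqrt{\pi F/2}\,\gamma/((1-\gamma)\sinh(\epsilon/2))$ whenever this leading term is at most 1. In that range S2M attains it and is also asymptotically minimax for the Jensen-Shannon (JS) divergence. For fixed $\epsilon$, a hashed variant attains the same $\ell_1$ constant in polynomial time with $\log_2F+O(1)$ bits per report. For mean squared error, with large $F$ and small $\gamma$, a larger number of dummies is strictly better.**

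***Index Terms*—local differential privacy, mobile crowdsensing, poisoning attacks, robust estimation.**

## I. INTRODUCTION

A crowdsensing aggregator wants a contingency table of sensed values without learning the value of any one participant. For this task, Sei and Ohsuga [1] proposed Single to Randomized Multiple Dummies (S2M), in which each phone reports a random set of categories. The same randomizer was found independently under the name subset selection [2], [3]. It is asymptotically optimal when everyone follows the protocol [4].

The design in [1] starts from the observation that smartphone emulators are easy to create, and it keeps an honest participant private among any number of them. However, emulators can also send false reports. For $\epsilon\le1$, a fraction $\gamma$ of false reports can force an $\ell_1$ error of order $\gamma\sqrt F/\epsilon$ [7]–[9], and this error does not vanish as more reports arrive. These bounds do not identify the best randomizer, nor do they say whether resisting an attack requires giving up the randomizer that is best without one.

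We answer both questions for one-round collection with a common randomizer, when the number $s$ of reported categories is large. S2M, with exactly the parameters of [1], is asymptotically the most robust randomizer for the $\ell_1$ error and the JS divergence. Only the reconstruction has to change.

The reason is geometric. Fake reports can make a set of distributions indistinguishable when a certain width of that set is small. Once a few large coordinates are smoothed out, the width under S2M is a Gaussian mean width times a scalar. The parameters of [1] maximize this scalar over all private randomizers.

Our contributions are the following.

- We prove that for large $s$ and enough reports, S2M leaves essentially no ambiguity that another private randomizer could avoid for all labelings of the categories (Theorem V.1).
- In the range $\gamma/(1-\gamma)\le\sqrt{2/(\pi F)}\sinh(\epsilon/2)$, we obtain the sharp minimax $\ell_1$ error and the asymptotic optimality of S2M for the JS divergence (Theorem V.2). Here $\epsilon$ may vary with $F$, provided that $e^\epsilon=o(F)$.
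- For fixed $\epsilon$ and large $F$, we attain the sharp $\ell_1$ constant in polynomial time (Theorem V.3).
- For fixed $\epsilon$, small $\gamma$ and large $F$, we determine the optimal mean squared error (MSE) within a factor $1+\tanh^2(\epsilon/4)$ and show that the parameters of [1] do not attain it (Theorem V.4).

Section II defines the models, and Section III reviews earlier work. Section IV gives the algorithms, and Section V the optimality theorems. Section VI compares S2M with randomized response. Section VII discusses the scope of the results, and Section VIII concludes. The longer proofs are in the appendices.

## II. MODELS

### A. Application Model

There are $N$ participants and $F\ge2$ categories. Let $\Delta$ be the set of distributions on $[F]=\{1,\dots,F\}$. The categories of honest participants are independent samples from an unknown $p\in\Delta$.

All participants receive the same *randomizer* $Q$, which has a finite output set. An honest participant with category $j$ sends one report, equal to $y$ with probability $Q(y|j)$. For $v\in\mathbb R^F$ and $A\subseteq[F]$, we write $Qv(y)=\sum_jQ(y|j)v_j$ and $v(A)=\sum_{j\in A}v_j$.

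### B. Attack Model

Each participant is fake with probability $\gamma\in(0,1)$, independently. The attacker knows $p$, the protocol and all honest reports, and chooses the fake reports arbitrarily.

The aggregator knows $\gamma$ but not who is fake. An upper bound on $\gamma$ may be used in its place, because fake participants can behave honestly. The participants need not know $\gamma$.

### C. Privacy Metric

**DEFINITION II.1** (local privacy)**.** *For $\epsilon>0$, a randomizer $Q$ is $\epsilon$-private if $Q(y|j)\le e^\epsilon Q(y|j')$ for all $y,j,j'$.*

### D. Utility Metric

We use three losses for an estimate $c\in\Delta$:

- the error $\ell_1(p,c)=\|p-c\|_1$;
- the squared error $\mathrm{SE}(p,c)=\|p-c\|_2^2$, which is $F$ times the MSE;
- the divergence $\mathrm{JS}(p,c)=\frac12KL(p\|\frac{p+c}2)+\frac12KL(c\|\frac{p+c}2)$, with natural logarithms.

Each is convex in $c$ and *symmetric*, that is, unchanged when the same permutation is applied to $p$ and $c$.

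**DEFINITION II.2** (risk)**.** *For a loss $\ell$, let*

$$R_N(Q,\ell)=\inf_{\hat p}\ \sup_{p,\ \text{attack}}\mathbb E\,\ell(p,\hat p),\qquad R(Q,\ell)=\inf_NR_N(Q,\ell),\qquad R^*(\ell)=\inf_QR(Q,\ell),$$

*where $\hat p$ ranges over all estimators and $Q$ over all $\epsilon$-private randomizers.*

Thus $R^*(\ell)$ is the error that no randomizer can avoid, even with unlimited data and computation.

### E. Problem

**PROBLEM II.3.** *Given $F$, $\epsilon$ and $\gamma$, determine $R^*(\ell)$, and find a randomizer and a reconstruction algorithm that attain it.*

## III. RELATED WORK

With honest participants, subset selection has the optimal rate [3] and the optimal asymptotic constant [4]. Exact finite-sample statements for unbiased estimators appear in [5], [6]. Block designs achieve the same variance with fewer outputs [6].

Cheu et al. [7] showed that every non-interactive locally private protocol can be manipulated, with bounds that match up to logarithmic factors for $\epsilon=O(1)$. Acharya et al. [8] obtained the order $\gamma\sqrt F/\epsilon$ with public coins, against an attacker who replaces reports. Chhor and Sentenac [9] gave a polynomial-time estimator for a common randomizer, within a factor $O(\sqrt{\log(1/\gamma)})$ of their lower bound. None of these results determines the leading constant or a randomizer that attains it.

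Cao et al. [10] studied fake-user attacks on specific protocols. Li et al. [11] studied rates under local privacy and contamination for other statistical problems. Sun et al. [12] studied verified randomizers and dropout attacks. We do not assume that reports can be verified.

Several of our tools are classical. The attack in Lemma IV.2 is the standard one for Huber contamination [13], [14]. Lemma IV.3 uses the staircase decomposition of Kairouz et al. [15], and Algorithm 1 adapts the test sets of Yatracos [16]. Diakonikolas et al. [17] estimate a contaminated Gaussian mean from the center of a feasible set, losing a factor $\sqrt2$ through Jung's theorem. We avoid such a loss by using Linhart's inequality between circumradius and mean width [18]. Hashing before randomization is standard [19]. Appendix C adapts the spectral argument of Latała and Oleszkiewicz [20].

## IV. PROPOSED METHOD

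Table I lists the main symbols.

TABLE I
SYMBOLS

| Symbol | Meaning |
|---|---|
| $s$ | $\lfloor F/(1+e^\epsilon)\rfloor$, the report size of [1] when positive |
| $\gamma'$ | $\gamma/(1-\gamma)$ |
| $\lambda$ | $\sinh(\epsilon/2)$ |
| $\Lambda$ | $\gamma'\sqrt F/\lambda$, the scale of the error |
| $\theta_r$ | $r/F$ |
| $a_r$ | $(e^\epsilon-1)/(1-\theta_r+e^\epsilon\theta_r)$ |
| $\sigma_r^2$ | $r(F-r)/(F(F-1))$ |

If $v$ has sum zero and $S$ is a uniform $r$-subset of $[F]$, then $v(S)$ has mean $0$ and variance $\sigma_r^2\|v\|_2^2$.

### A. Analysis of Fake Reports

**DEFINITION IV.1** (width)**.** *The width of a nonempty set $K\subseteq\Delta$ under $Q$ is*

$$w_Q(K)=\sum_y\sup_{p\in K}Qp(y)-1 .$$

*We call $K$ confusable under $Q$ if $w_Q(K)\le\gamma'$.*

For two points, $w_Q(\{p,q\})=\frac12\|Q(p-q)\|_1$.

**Lemma IV.2.** *If $K$ is confusable under $Q$, the attacker can give the $N$ reports the same joint law for all $p\in K$. Hence, for every loss that is convex in its second argument,*

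$$R(Q,\ell)\ge \mathrm{rad}_\ell(K):=\inf_{c\in\Delta}\sup_{p\in K}\ell(p,c).$$

*Proof.* The distribution $P(y)=\sup_{p\in K}Qp(y)/(1+w_Q(K))$ satisfies $P\ge(1-\gamma)Qp$ for all $p\in K$. Let the fake participants sample independently from $(P-(1-\gamma)Qp)/\gamma$. Then all reports are independent with law $P$. Apply Jensen's inequality with $c=\mathbb E\hat p$. □

**Example 1.** *For binary randomized response, $w_Q(\{p,q\})=\tanh(\epsilon/2)|p_1-q_1|$. With $\epsilon=0.5$ and $\gamma=0.01$, two populations that differ by four percentage points are confusable.*

### B. The Anonymization Algorithm

The randomizer $Q_r$ outputs an $r$-subset $S$ of $[F]$. On input $j$, the probability of $S$ is proportional to $e^\epsilon$ if $j\in S$ and to $1$ otherwise. The node protocol of S2M is $Q_s$, and we use it unchanged.

For a bounded nonempty set $Z\subset\mathbb R^F$, define

$$w_r(Z)=a_r\,\mathbb E\sup_{z\in Z}\langle z,\mathbf 1_S-\theta_r\mathbf 1\rangle,\qquad G(Z)=\mathbb E\sup_{z\in Z}\langle z,g\rangle,$$

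where $S$ is a uniform $r$-subset and $g$ is a standard Gaussian vector. Both functions are nonnegative, monotone, positively homogeneous and invariant under translation. Substitution shows that $w_r(K)=w_{Q_r}(K)$ for $K\subseteq\Delta$.

**Lemma IV.3.** *Let $Q$ be $\epsilon$-private, and let $\tau$ be a uniform permutation of the categories. Then $\mathbb E_\tau\, w_Q(\tau K)\le\max_rw_r(K)$. In particular, if $\max_rw_r(K)\le\gamma'$, then some relabeling of $K$ is confusable under $Q$.*

*Proof.* Each vector $Q(y|\cdot)$ lies in a cube $[c,e^\epsilon c]^F$. It is therefore a nonnegative combination of the vectors $\mathbf 1+(e^\epsilon-1)\mathbf 1_S$. Let $b_S$ be the coefficient of $S$, summed over $y$.

Averaging $\sum_yQ(y|j)=1$ over $j$ shows that the numbers $b'_S=b_S(1+(e^\epsilon-1)|S|/F)$ sum to one. Subadditivity of the supremum then gives

$$w_Q(K)\le(e^\epsilon-1)\sum_Sb_S\sup_{p\in K}\big(p(S)-|S|/F\big).$$

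Replace $K$ by $\tau K$ and average. The right-hand side becomes $\sum_Sb'_Sw_{|S|}(K)$. □

Our main geometric result says that a set that is narrow under $Q_s$ is close to a short list that is narrow under every $Q_r$ at once.

**Proposition IV.4.** *For every $\eta\in(0,1)$ there are integers $k$ and $s_0$ with the following property. Let $s\ge s_0$ and $t>0$. Let $K\subseteq\Delta$ be a nonempty set in which every subset of at most $k$ points has $w_s\le(1+\eta/200)t$. Then there is a list $L\subseteq\Delta$ of at most $k$ points such that:*

*(a) every point of $K$ is within $\ell_1$ distance $\eta t\sqrt F/\lambda$ of $L$;*

*(b) $w_r(L)\le t$ for every $r$;*

*(c) $L$ lies in a Euclidean ball of radius $\sqrt{\pi/2}\,t/\lambda$ centered in $\Delta$.*

Appendix A contains the proof.

### C. The Reconstruction Algorithm

Let $\hat P$ be the empirical distribution of all $N$ reports.

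*1) S2M-L (S2M with a list):* Identify a report $S$ with the vector $\mathbf 1_S$. Let $\mathcal T_k$ be the family of sets of reports cut out by at most $k$ halfspaces of $\mathbb R^F$.

**Algorithm 1** Aggregator protocol (S2M-L)

**Input:** Reports from $Q_s$, $\gamma$, $\eta$, and $k$ from Proposition IV.4
**Output:** A list of distributions

1. Let $\hat K$ be the set of $q\in\Delta$ such that $(1-\gamma)Q_sq(T)\le\hat P(T)+\eta\gamma/(200k)$ for all $T\in\mathcal T_k$.
2. If $\hat K$ is empty, return any single distribution.
3. Otherwise, return the list of Proposition IV.4 for $K=\hat K$ and $t=\gamma'$.

The proof of Theorem V.1 checks that Step 3 is well defined. We make no claim about the running time of S2M-L.

*2) S2M-H (S2M with hashing):* This variant has constants $M$ and $\zeta$, and a public pool of $m=O(F)$ independent uniform functions $H_i:[F]\to[M]$. A participant with category $j$ picks $i\in[m]$ uniformly, applies S2M on $M$ categories to $H_i(j)$, and sends $i$ with the resulting set $S$. For every fixed pool, this is an $\epsilon$-private randomizer.

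We also write $H_i$ for the linear map that sums a vector over each bucket. Let $Q'$ be S2M on $M$ categories, and let $n$ be its number of outputs.

**Algorithm 2** Aggregator protocol (S2M-H)

**Input:** Reports $(i,S)$, the pool, $\gamma$, $\zeta$
**Output:** An estimate $\hat p$

1. For each $i$, let $K_i$ be the polytope of distributions $z$ on $[M]$ such that, for all $S$,
$$(1-\gamma)Q'z(S)/m\le\hat P(i,S)+\zeta\gamma/(mn).$$
2. Set $\rho_i=\sqrt{\pi/2}\,(w_{Q'}(K_i)+\zeta\gamma')/\lambda$.
3. Find $o_i\in\mathbb R^M$ such that every $z\in K_i$ can be written as $o_i+x+e$ with $\|x\|_2\le\rho_i$ and $\|e\|_1\le\zeta\rho_i\sqrt M$.
4. Minimize $\sum_i\|x_i\|_2^2/\rho_i$ over $q\in\Delta$ and $x_1,\dots,x_m\in\mathbb R^M$, subject to $\|H_iq-o_i-x_i\|_1\le\zeta\rho_i\sqrt M$ for all $i$.
5. Return a minimizing $q$. If some $K_i$ is empty or Step 4 is infeasible, return the uniform distribution.

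## V. OPTIMALITY AND PARAMETER DETERMINATION

### A. Optimized parameters for $\ell_1$ error and JS divergence

**Theorem V.1.** *For every $\eta\in(0,1)$ there are $k$, $s_0$ and $C$, depending only on $\eta$, with the following property. Let $s\ge s_0$, $\beta\in(0,1)$ and $N\ge C(F+\ln(1/\beta))/\gamma^2$. Then S2M-L returns a list $L$ of at most $k$ distributions such that:*

*(i) for every $p$ and every attack, with probability at least $1-\beta$, some member of $L$ is within $\ell_1$ distance $\eta\Lambda$ of $p$;*

*(ii) for every $\epsilon$-private randomizer $Q$, some relabeling of $L$ is confusable under $Q$.*

*Moreover, let $\ell$ be any symmetric loss with values in $[0,1]$ that is convex in its second argument. Suppose that $|\ell(p,c)-\ell(q,c)|\le\omega(\|p-q\|_1)$ for a nondecreasing function $\omega$. Then*

$$R_N(Q_s,\ell)\le R^*(\ell)+\omega(\eta\Lambda)+\beta. \tag{1}$$

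*Proof.* Take any $q_1,\dots,q_l\in\hat K$ with $l\le k$. Partition the possible reports $S$ according to the first index that maximizes $q_i(S)$, or equivalently $Q_sq_i(S)$. Each cell belongs to $\mathcal T_k$. Summing the constraints of Step 1 over the cells gives

$$(1-\gamma)\big(1+w_s(\{q_1,\dots,q_l\})\big)\le1+\eta\gamma/200 .$$

This is the hypothesis of Proposition IV.4 with $t=\gamma'$. Property (b) and Lemma IV.3 prove (ii).

The family $\mathcal T_k$ has VC dimension $d=O(Fk\log(3k))$ [21]. Replace each fake report by a blank symbol. The resulting $N$ outcomes are i.i.d. and fall in $T$ with probability $(1-\gamma)Q_sp(T)$.

By the VC inequality [22], with probability at least $1-\beta$, all their empirical frequencies on $\mathcal T_k$ are within $O(\sqrt{(d+\ln(1/\beta))/N})$ of these probabilities. Restoring the fake reports can only increase the frequencies. For large $C$ we therefore have $p\in\hat K$, and property (a) proves (i).

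Finally, (ii), Lemma IV.2 and symmetry give $\mathrm{rad}_\ell(L)\le R^*(\ell)$. Outputting a point $c$ that approaches this radius proves (1). □

**Theorem V.2.** *For every $\eta\in(0,1)$ there are $s_0$ and $C$, depending only on $\eta$, with the following property. If $s\ge s_0$, $\sqrt{\pi/2}\,\Lambda\le1$ and $N\ge C(F+\ln(1/\gamma))/\gamma^2$, then*

$$(1-\eta)\sqrt{\pi/2}\,\Lambda\ \le\ R^*(\ell_1)\ \le\ R_N(Q_s,\ell_1)\ \le\ (1+\eta)\sqrt{\pi/2}\,\Lambda \tag{2}$$

*and*

$$R_N(Q_s,\mathrm{JS})\le(1+\eta)R^*(\mathrm{JS}). \tag{3}$$

*Proof.* We use the facts that $\sqrt{\mathrm{JS}}$ is a metric [23] and that $\mathrm{JS}(p,q)\le\|p-q\|_1$ [24].

We begin with the lower bounds. Let $u^+$ and $u^-$ be uniform on disjoint subsets of $[F-1]$, each of size $\lfloor(F-1)/2\rfloor$. Put

$$D=(1-\eta)\sqrt{\pi/2}\,\Lambda,\qquad p^\pm=(1-D)\mathbf 1_{\{F\}}+Du^\pm.$$

The pair $\{p^+,p^-\}$ is a translate of $(D/\sqrt F)\{z,-z\}$, where $z=\sqrt F(u^+-u^-)/2$. As $s\to\infty$, we have $\|z\|_\infty\le2/\sqrt F$ and $\|z\|_2\to1$. Lemma A.1 in Appendix A gives, for large $s$,

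$$\max_rw_r(\{p^+,p^-\})\le\lambda\big(\sqrt{2/\pi}+o(1)\big)D/\sqrt F\le\gamma'.$$

Now $\|p^+-p^-\|_1=2D$ and $\mathrm{JS}(p^+,p^-)=D\ln2$. Lemmas IV.2 and IV.3 and the triangle inequality yield

$$R^*(\ell_1)\ge D,\qquad R^*(\mathrm{JS})\ge(D\ln2)/4. \tag{4}$$

For the upper bounds, run S2M-L with a smaller accuracy parameter $\eta_1$ and with $\beta=\gamma$. Since $\lambda^2\le(1+e^\epsilon)/4\le F/(4s)$, we have $\beta\le\Lambda/(2\sqrt s)$.

The center of the ball in Proposition IV.4(c) has expected $\ell_1$ error at most $(\sqrt{\pi/2}+\eta_1)\Lambda+2\beta$. This proves (2).

A point that attains $\mathrm{rad}_{\mathrm{JS}}(L)$ has expected JS divergence at most $(\sqrt{R^*(\mathrm{JS})}+\sqrt{\eta_1\Lambda})^2+\beta$. By (4), this proves (3) when $\eta_1$ is small and $s_0$ is large. □

The order $F/\gamma^2$ of the sample size cannot be reduced in (2). Even without an attack, the minimax $\ell_1$ error for large $s$ is of order $\min\{1,F/(\lambda\sqrt N)\}$ [3].

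### B. The optimal constant in polynomial time

**Theorem V.3.** *Fix $\epsilon>0$ and $\eta\in(0,1)$. There are constants $M$, $\zeta$, $C_1$ and $C_2$ such that, for $F\ge C_2$ and $m=C_1F$, at least 99% of all pools have the following property. For all $\gamma,\beta\in(0,1)$, all $N\ge C_2F\ln(F/\beta)/\gamma^2$, every $p$ and every attack, S2M-H satisfies*

$$\|\hat p-p\|_1\le(1+\eta)\sqrt{\pi/2}\,\Lambda$$

*with probability at least $1-\beta$. A report has $\log_2F+O(1)$ bits, and reconstruction takes time polynomial in $F$ and $N$.*

Appendix B contains the proof. The attacker knows the pool and chooses the index $i$ of every fake report.

### C. Parameters for MSE

For honest participants, [1, Theorem V.3] asserts that the same parameters are optimal for the MSE and the JS divergence. With fake participants, the two metrics separate.

**Theorem V.4.** *Fix $\epsilon$ and $\gamma$ with $\gamma'<\frac12\tanh(\epsilon/2)$. Put $\kappa=\tanh(\epsilon/4)$, $E_0=\gamma'^2/(2\kappa^2)$ and $r_0=\lfloor F/(1+e^{\epsilon/2})\rfloor$. As $F\to\infty$,*

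$$(1-o(1))E_0\le R^*(\mathrm{SE})\le R(Q_{r_0},\mathrm{SE})\le(1+\kappa^2+o(1))E_0,$$

*whereas $R(Q_s,\mathrm{SE})\ge((1+\kappa^2)^2-o(1))E_0$.*

Appendix C contains the proof. We do not determine the exact constant of $R^*(\mathrm{SE})$. The remaining factor $1+\kappa^2$ is below 1.06 for $\epsilon\le1$.

## VI. EVALUATION

Our evaluation is analytical. The following bound shows that the large output space of S2M matters under attack.

**Proposition VI.1.** *If $Q$ is $\epsilon$-private and has at most $F$ outputs, then*

$$R(Q,\ell_1)\ge\min\{1,\gamma'F/(e^\epsilon-1)\}.$$

*Proof.* Add outputs of probability zero until there are exactly $F$. Choose $y$ with $Q(y|1)\le1/F$, and choose another output $y'$. By counting dimensions, there is a nonzero $v$ of sum zero such that $Qv$ vanishes outside $\{y,y'\}$. Since $Qv$ has sum zero,

$$\|Qv\|_1=2|Qv(y)|\le(e^\epsilon-1)\|v\|_1/F.$$

Let $D$ be the claimed bound, and scale $v$ so that $\|v\|_1=2D$. Then $v=p-q$ for some $p,q\in\Delta$, and this pair is confusable. □

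The proposition covers $F$-ary randomized response. It also covers the symmetric block designs of [6], which can match the variance of S2M when there is no attack. For small $\gamma$ and large $s$, all these schemes are worse than S2M by a factor of at least $(1-o(1))\sqrt{F/(2\pi e^\epsilon)}$.

For example, the Localization table in [1] has $F=27{,}500$ cells. With $\epsilon=0.5$, the leading term of (2) is about $823\gamma'$. Every randomizer with at most $F$ outputs has error at least $\min\{1,42{,}000\gamma'\}$.

## VII. DISCUSSION

### A. Different randomizers among participants

Suppose that participant $u$ is assigned an $\epsilon$-private randomizer $Q^{(u)}$, possibly by public coins. Suppose also that the attacker sees the assignments and then chooses the probability $\gamma_u$ that $u$ is fake, with an expected fake fraction of at most $\gamma$. Our lower bounds on $R^*$ remain valid in this model.

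Indeed, let $\max_rw_r(K)\le\gamma'$. Averaging Lemma IV.3 over $u$ and the coins gives one permutation $\tau$ for which the widths $w_u=w_{Q^{(u)}}(\tau K)$ have mean at most $\gamma'$. The attack of Lemma IV.2 needs $\gamma_u=w_u/(1+w_u)$. By concavity, these probabilities have mean at most $\gamma$.

### B. Limitations

The lower bounds do not cover interactive protocols, or binding assignments made after the fake participants are fixed. The upper bounds do not cover attackers who delete or alter honest reports after reading them.

Our constants $k$, $s_0$ and $M$ are large and are not given explicitly. Theorem V.3 establishes polynomial complexity, and we have not tested S2M-H in practice.

## VIII. CONCLUSION

Multiple dummies were introduced to reduce the sampling error of private data collection. We proved that, in one-round collection with many dummies and in the range of Theorem V.2, they also asymptotically minimize the $\ell_1$ error and the JS divergence that fake participants can force. For fixed $\epsilon$, the sharp $\ell_1$ constant is attainable in polynomial time. The exact constant for the MSE and the optimum for interactive protocols remain open.

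## APPENDIX A
## PROOF OF PROPOSITION IV.4

We first compare widths for vectors without large coordinates, and then reduce the general case to that one.

By the AM-GM inequality, $(e^\epsilon-1)\sqrt{\theta(1-\theta)}/(1-\theta+e^\epsilon\theta)\le\lambda$, with equality at $\theta^*=1/(1+e^\epsilon)$. Since $\theta^*s/(s+1)\le\theta_s\le\theta^*$, we obtain

$$a_r\sqrt{\theta_r(1-\theta_r)}\le\lambda\ \text{ for all } r,\qquad a_s\sqrt{\theta_s(1-\theta_s)}\ge\lambda\sqrt{s/(s+1)}. \tag{5}$$

**Lemma A.1.** *For all $k$, $B$ and $\zeta>0$ there is $s_0$ with the following property. Let $s\ge s_0$, and let $Z$ consist of at most $k$ vectors of sum zero, each with $\|z\|_\infty\le B/\sqrt F$. Then*

$$\max_rw_r(Z)\le\lambda(G(Z)+\zeta),\qquad w_s(Z)\ge\lambda(G(Z)-\zeta).$$

*Proof.* We claim that there is $n_0=n_0(k,B,\zeta)$ such that $\min(r,F-r)\ge n_0$ implies

$$\left|\frac{\mathbb E\max_{z\in Z}z(S)}{\sqrt{\theta_r(1-\theta_r)}}-G(Z)\right|\le\zeta/2. \tag{6}$$

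Otherwise, take a sequence of counterexamples with $F\theta_r(1-\theta_r)\to\infty$. Pass to a subsequence along which the bounded Gram matrices of $Z$ converge.

The central limit theorem for sampling without replacement [25] states that, for $v$ of sum zero, $v(S)/(\sigma_r\|v\|_2)$ is asymptotically standard normal if $\|v\|_\infty=o(\sigma_r\|v\|_2)$. A linear combination $v$ of the members of $Z$ with fixed coefficients has $\|v\|_\infty=O(F^{-1/2})=o(\sigma_r)$. Thus either the theorem applies, or $\|v\|_2\to0$ and $v(S)/\sigma_r\to0$ in mean square.

By the Cramér-Wold device, $(z(S)/\sigma_r)_{z\in Z}$ and $(\langle z,g\rangle)_{z\in Z}$ have the same limit law. Their second moments are bounded, so their expected maxima have the same limit. This contradiction proves (6).

For $\min(r,F-r)\ge n_0$, the first assertion follows from (5) and (6). For the other $r$, we have $\sigma_r^2\le n_0/F$ and $a_r\le e^\epsilon-1=2\lambda e^{\epsilon/2}$. Hence, for large $s$,

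$$w_r(Z)\le a_r\sigma_rB\sqrt k\le2\lambda B\sqrt{kn_0/s}\le\lambda\zeta.$$

The second assertion follows from (5), (6) and $G(Z)\le B\sqrt k$. □

**Lemma A.2.** *Let $s\ge1$ and $p,q\in\Delta$ with $w_s(\{p,q\})\le t$. Put $v=p-q$ and $\alpha=t\sqrt F/\lambda$. For every $J\subseteq[F]$,*

$$\sum_{j\in J}|v_j|\le6\alpha\sqrt{2/s+3|J|/F}.$$

*In particular, $\|v\|_1\le14\alpha$.*

*Proof.* Let $A\subset[F]$ have size $h$, where $0<h<F$. For a uniform $s$-subset $S$, put $X=|S\cap A|-h\theta_s$. Its variance is $V=\sigma_s^2h(F-h)/F$.

A hypergeometric variable is distributed as a sum of independent Bernoulli variables [26], so $\mathbb EX^4\le3V^2+V$. Hölder's inequality gives $\mathbb E|X|\ge V/\sqrt{1+3V}$.

Average $v$ over the permutations that preserve $A$. By Jensen's inequality,

$$\frac{2t}{a_s}\ge\mathbb E|v(S)|\ge\frac{F\,|v(A)|}{h(F-h)}\,\mathbb E|X|\ge\frac{\sigma_s\,|v(A)|}{\sqrt{\sigma_s^{-2}+3h}} .$$

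We have $a_s\sigma_s\ge\lambda/\sqrt2$ by (5), and $\sigma_s^{-2}\le2F/s$. Thus $|v(A)|\le2\sqrt2\,\alpha\sqrt{2/s+3h/F}$, which also holds for $h\in\{0,F\}$. Apply this to the parts of $J$ on which $v$ is positive and negative. □

**Lemma A.3.** *For all $k$ and $\zeta\in(0,1)$ there is $s_0$ with the following property. Let $s\ge s_0$, $t>0$ and $l\le k$, and let $p_1,\dots,p_l\in\Delta$ satisfy $w_s(\{p_1,\dots,p_l\})\le t$. Then there is $L'=\{p'_1,\dots,p'_l\}\subseteq\Delta$ with*

$$\|p'_i-p_i\|_1\le\zeta t\sqrt F/\lambda,\qquad\lambda G(L')\le(1+\zeta)t,\qquad\max_rw_r(L')\le(1+\zeta)t.$$

*Proof.* Put $\alpha=t\sqrt F/\lambda$, $v_i=p_i-p_1$ and $\nu=(\zeta/48)^2$. Let $J$ consist of the $\lceil\nu F\rceil$ coordinates $j$ with the largest values of $\sum_i|v_{i,j}|$. Obtain $\bar v_i$ from $v_i$ by replacing its entries on $J$ by their mean.

For $s\ge5/\nu$, Lemma A.2 gives

$$\|\bar v_i\|_\infty\le\frac{14k\alpha}{\nu F},\qquad\xi:=\max_i\sum_{j\in J}|v_{i,j}|\le12\alpha\sqrt\nu .$$

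The tuple $(\bar v_i)$ is the average of $(v_i)$ over the permutations of $J$. Jensen's inequality therefore gives $w_s(\{\bar v_i\})\le t$.

Apply Lemma A.1 to $Z=(\lambda/t)\{\bar v_i\}$, with $B=14k/\nu$ and accuracy $\zeta/2$. From $w_s(Z)\le\lambda$ we get $G(Z)\le1+\zeta/2$, and then $\max_rw_r(Z)\le(1+\zeta)\lambda$. Thus $\{\bar v_i\}$ satisfies both width bounds.

To return to the simplex, let $u_J$ be uniform on $J$ and set

$$p'_i=\frac{p_1+\bar v_i+\xi u_J}{1+\xi}.$$

These vectors are nonnegative and have sum one. They form a translate of $\{\bar v_i\}/(1+\xi)$, so the width bounds still hold. Finally,

$$\|p'_i-p_i\|_1\le\|\bar v_i-v_i\|_1+2\xi\le4\xi\le\zeta\alpha.\qquad\square$$

*Proof of Proposition IV.4.* Put $\zeta=\eta/200$ and $\alpha=t\sqrt F/\lambda$. Sudakov's inequality [22] states that $k$ points at pairwise Euclidean distance at least $d$ have $G\ge c_0d\sqrt{\ln k}$, where $c_0>0$ is absolute. Choose $k$ with $c_0\eta\sqrt{\ln k}>8$, and take $s_0$ from Lemma A.3.

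Select points $p_1,p_2,\dots$ of $K$ at pairwise $\ell_1$ distance greater than $\eta\alpha/2$. Stop when no point can be added or when $k$ points have been selected. Lemma A.3, with $(1+\zeta)t$ in place of $t$, gives a set $L'$ with $\|p'_i-p_i\|_1\le2\zeta\alpha$ and

$$\lambda G(L')\le(1+\zeta)^2t,\qquad\max_rw_r(L')\le(1+\zeta)^2t. \tag{7}$$

The points of $L'$ are at pairwise $\ell_1$ distance at least $\eta\alpha/4$, hence at Euclidean distance at least $\eta t/(4\lambda)$. If there were $k$ of them, Sudakov's inequality would give $\lambda G(L')>2t$, contrary to (7). So the selection stopped earlier, and every point of $K$ is within $\eta\alpha/2$ of some $p_i$.

Let $L$ be the contraction of $L'$ toward $p'_1$ by the factor $(1+\zeta)^{-2}$. Then (b) holds, and $\lambda G(L)\le t$.

By Lemma A.2, the $\ell_1$ diameter of $L'$ is at most $32\alpha$. The contraction therefore moves each point by at most $64\zeta\alpha$. Since $\eta/2+66\zeta\le\eta$, property (a) follows.

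Property (c) is Linhart's inequality [18], for which we include a proof. Let $c$ and $\rho$ be the center and radius of the smallest Euclidean ball containing $L$. The center is a convex combination of points of $L$ on the boundary. So there is a random point $U\in L$ with $\mathbb EU=c$ and $\|U-c\|_2=\rho$.

The mean absolute deviation of a random variable is at most half its range. Since $g$ and $-g$ have the same law,

$$G(L)=\tfrac12\,\mathbb E_g\Big[\max_{q\in L}\langle q,g\rangle-\min_{q\in L}\langle q,g\rangle\Big]\ge\mathbb E_g\mathbb E_U|\langle U-c,g\rangle|=\sqrt{2/\pi}\,\rho .\qquad\square$$

## APPENDIX B
## PROOF OF THEOREM V.3

*Proof.* It suffices to prove the bound with $1+O(\eta)$ in place of $1+\eta$, for small $\eta$.

**Step 1: Constants.** Choose $B\ge1$ such that a standard normal variable $X$ has $\mathbb E[X^2\mathbf 1_{|X|\le B}]>1-\eta$. Put $\zeta=\eta/B$. On $\mathbb R^M$, define

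$$\mathcal U=\{u:\|u\|_2\le1,\ \|u\|_\infty\le B/\sqrt M\},\qquad\|z\|_*=\max_{u\in\mathcal U}\langle z,u\rangle .$$

Then $\|z\|_*\le\min\{\|z\|_2,\,B\|z\|_1/\sqrt M\}$.

Let $W$ be a centered Gaussian vector with covariance $\Sigma=(I-\mathbf 1\mathbf 1^\top/M)/M$. Set its entries of absolute value above $B/\sqrt M$ to zero, and divide by $\max\{1,\|W\|_2\}$. This gives a vector $u\in\mathcal U$.

By the law of large numbers, $\langle W,u\rangle$ tends in probability to $\mathbb E[X^2\mathbf 1_{|X|\le B}]$ as $M\to\infty$. We can therefore fix $M$ such that $\mathbb E\|W\|_*\ge1-\eta$ and Proposition IV.4 applies to $Q'$ with accuracy $\zeta$.

**Step 2: One hash function.** Let $\phi$ be the gradient of a sufficiently fine Gaussian smoothing of $\|\cdot\|_*$. It takes values in $\mathcal U$ and has bounded first and second derivatives. By convexity, $\langle z,\phi(z)\rangle\ge\|z\|_*-\eta$.

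For a uniform function $H$, the vectors $h_j=\mathbf 1_{\{H(j)\}}-\mathbf 1/M$ are independent and centered, with covariance $\Sigma$. If $v$ has sum zero, then $Hv=\sum_jv_jh_j$.

Choose signs $\chi_j$ with $\chi_jv_j=|v_j|$. Put $Y=\sum_j\chi_jh_j/\sqrt F$, and let $Y_j$ be this sum without its $j$th term. A Taylor expansion at $Y_j$ gives

$$\mathbb E\langle h_j,\phi(Y)\rangle=\frac{\chi_j}{\sqrt F}\,\mathbb E\operatorname{tr}\big(\Sigma\,\phi'(Y_j)\big)+O(1/F).$$

By Lindeberg's central limit theorem, the expected trace tends to $\mathbb E\operatorname{tr}(\Sigma\phi'(W))$, uniformly in $j$ and the signs. By Gaussian integration by parts, this limit is $\mathbb E\langle W,\phi(W)\rangle\ge1-2\eta$. Hence, for large $F$,

$$\mathbb E\|Hv\|_*\ge\mathbb E\langle Hv,\phi(Y)\rangle\ge(1-3\eta)\|v\|_1/\sqrt F. \tag{8}$$

The first coordinate of $Hv$ has variance $\Sigma_{11}\|v\|_2^2$ and fourth moment $O(\|v\|_2^4)$. Hölder's inequality therefore gives a constant $c=c(M)>0$ with

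$$\mathbb E\|Hv\|_*\ge c\|v\|_2. \tag{9}$$

**Step 3: The pool.** Let $\Gamma\ge0$ be the supremum of $\mathbb E\|Hv\|_*-\frac1m\sum_i\|H_iv\|_*$ over all $v$ of sum zero with $\|v\|_2\le1$.

For a 1-Lipschitz function $f$ and independent uniform signs $\xi_i,\xi_{ib}$, the vector contraction inequality [27] states that

$$\mathbb E\sup_v\sum_i\xi_if(H_iv)\le\sqrt2\,\mathbb E\sup_v\sum_{i,b}\xi_{ib}(H_iv)_b.$$

Each matrix $H_i$ has squared Frobenius norm $F$, so the right-hand side is at most $\sqrt{2mF}$. Symmetrization [22] gives $\mathbb E\Gamma\le2\sqrt{2F/m}$.

For large $C_1$, Markov's inequality shows that $\Gamma\le c\eta$ for 99% of pools. By (8) and (9), such a pool satisfies

$$\frac1m\sum_i\|H_iv\|_*\ge(1-4\eta)\frac{\|v\|_1}{\sqrt F}\quad\text{for all $v$ of sum zero}. \tag{10}$$

**Step 4: The reports.** The number of honest reports equal to $(i,S)$ is binomial, with success probability $(1-\gamma)Q'H_ip(S)/m\le1/m$. The Chernoff bound shows that $H_ip\in K_i$ for all $i$, except with probability at most

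$$mn\exp\big(-N\zeta^2\gamma^2/(2mn^2)\big),$$

which is at most $\beta$ for large $C_2$. Assume that this event holds.

Summing the constraints that define the $K_i$ gives $\frac1m\sum_iw_{Q'}(K_i)\le(1+\zeta)\gamma'$. Thus

$$\frac1m\sum_i\rho_i\le(1+2\zeta)\sqrt{\pi/2}\,\gamma'/\lambda. \tag{11}$$

The centers $o_i$ exist by Proposition IV.4(a) and (c), applied to $K_i$ with $t=w_{Q'}(K_i)+\zeta\gamma'$.

**Step 5: The estimate.** By the choice of the $o_i$, the quadratic program has a feasible point $(p,x^*)$ with $\|x_i^*\|_2\le\rho_i$ for all $i$.

Let $(\hat p,\hat x)$ be a minimizer. In the weighted Euclidean norm of the objective, $\hat x$ is the projection of the origin onto a convex set that contains $x^*$. Therefore

$$\sum_i\frac{\|x_i^*-\hat x_i\|_2^2}{\rho_i}\le\sum_i\frac{\|x^*_i\|_2^2}{\rho_i}\le\sum_i\rho_i .$$

The Cauchy-Schwarz inequality gives $\sum_i\|x_i^*-\hat x_i\|_2\le\sum_i\rho_i$.

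The vector $H_i(p-\hat p)$ differs from $x_i^*-\hat x_i$ by at most $2\zeta\rho_i\sqrt M$ in $\ell_1$. It follows that

$$\sum_i\|H_i(p-\hat p)\|_*\le(1+2\zeta B)\sum_i\rho_i=(1+2\eta)\sum_i\rho_i .$$

Together with (10) and (11), this proves the error bound.

**Step 6: Cost.** A report needs at most $\lceil\log_2m\rceil+M$ bits. Each $K_i$ has constant dimension and a constant number of facets. The condition on $o_i$ need only be checked at the vertices of $K_i$, so it is a convex problem of constant size. The final problem is a convex quadratic program with $O(F)$ variables and linear constraints.

Since $\rho_i\ge\zeta\gamma'/\lambda$, rounding the data of these programs outward to $O(\log(FN))$ bits changes the error bound only by a factor $1+O(\eta)$. Reconstruction therefore takes polynomial time. □

## APPENDIX C
## PROOF OF THEOREM V.4

*Proof.* **Lower bounds.** For $D\le1$, let $p^\pm=(\frac{1\pm D}2,\frac{1\mp D}2,0,\dots,0)$. This pair has $\mathrm{rad}_{\mathrm{SE}}=D^2/2$ and $w_r=Da_r\sigma_r^2$.

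For $0<r<F$, the Cauchy-Schwarz inequality gives

$$a_r\theta_r(1-\theta_r)=\frac{e^\epsilon-1}{1/\theta_r+e^\epsilon/(1-\theta_r)}\le\frac{e^\epsilon-1}{(1+e^{\epsilon/2})^2}=\kappa .$$

As $F\to\infty$, the left-hand side tends to $\kappa$ for $r=r_0$. For $r=s$, it tends to $\frac12\tanh(\epsilon/2)=\kappa/(1+\kappa^2)$.

The bound on $R^*$ follows from Lemmas IV.2 and IV.3 with $D=(1-1/F)\gamma'/\kappa$. The bound for $Q_s$ follows from Lemma IV.2 with $D=\gamma'/(a_s\sigma_s^2)$. The hypothesis on $\gamma$ ensures $D\le1$ for large $F$.

**Upper bound.** Write $r=r_0$, $\theta=\theta_r$ and $\mu=r/(F-r)\le1$. For fixed $F$, let

$$K=\{q\in\Delta:(1-\gamma)Q_rq(S)\le\hat P(S)+N^{-1/3}\text{ for all }S\}.$$

As $N\to\infty$, the set $K$ contains $p$ with probability tending to one, uniformly over $p$ and the attack. Summing its constraints gives $w_r(K)\le\gamma'+o(1)$. It remains to find a center for $K$.

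We use the following facts about the Johnson scheme [28]. Under the uniform measure, functions on $r$-subsets decompose orthogonally into spaces $V_0,\dots,V_r$. The space $V_0$ consists of the constants, and $V_1$ consists of the functions $S\mapsto v(S)$ with $v$ of sum zero.

- The Laplacian $\mathcal Lf(S)=\sum_{S':|S\cap S'|=r-1}(f(S)-f(S'))$ has eigenvalue $i(F+1-i)$ on $V_i$.
- The operator $\mathcal A$ that averages over the $r$-subsets disjoint from $S$ has eigenvalue $(-1)^i\binom ri/\binom{F-r}i$ on $V_i$. This equals $-\mu$ for $i=1$ and is at most $\mu^2$ for $i\ge2$.

Put $f(S)=\max_{q\in K}q(S)-\theta$ and $b=\mathbb Ef=w_r(K)/a_r$. Write the component of $f$ in $V_1$ as $c(S)-\theta$, where $c\in\mathbb R^F$ has sum one. Let $T$ be the squared norm of the component of $f$ in $V_2\oplus\dots\oplus V_r$.

If $q$ attains the maximum at $S$, then $f(S)-f(S')\le q(S)-q(S')$ for every $S'$. Hence $\mathcal Lf\le Ff$ pointwise.

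For $p\in K$, put $h(S)=f(S)-(p(S)-\theta)\ge0$. The operator $F-\mathcal L$ annihilates $V_1$, so $(F-\mathcal L)h=(F-\mathcal L)f\ge0$. We obtain

$$0\le\langle h,(F-\mathcal L)h\rangle\le Fb^2-(F-2)T,$$

$$0\le\langle h,\mathcal Ah\rangle\le b^2-\mu\sigma_r^2\|c-p\|_2^2+\mu^2T .$$

Eliminating $T$ and using $\mu\sigma_r^2\ge\theta^2$ gives

$$\|c-p\|_2^2\le\frac{w_r(K)^2}{a_r^2\theta^2}\Big(1+\frac{\mu^2F}{F-2}\Big).$$

Output the Euclidean projection of $c$ onto $\Delta$, which does not increase the error. Let $N\to\infty$ and then $F\to\infty$. Since $\theta\to(1-\kappa)/2$ and $a_r\theta(1-\theta)\to\kappa$, the risk is asymptotically at most

$$\frac{\gamma'^2}{\kappa^2}\cdot\frac{(1+\kappa)^2+(1-\kappa)^2}{4}=(1+\kappa^2)E_0 .\qquad\square$$
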